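# ON THE CLASSIFICATION OF NON-ISOLATED CRITICAL POINTS FOR NON-SMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We classify, without any isolation assumption, the critical points produced by an $n$-dimensional homotopic, cohomotopic or homological family for a continuous functional on a complete metric space. We assume a dual set at the min-max level and a Palais–Smale condition near it; in the homotopic case, the space must be an ANR or the parameter set a polyhedron. Then either the dual set contains a critical point which is topologically essential in degree $n$, or, for some $q<n$, the critical points essential in degree $q$ form a set of dimension at least $n-q$. This bound is attained for every $q$.

**1. Min-max families and pointwise indices.** A non-degenerate critical point which carries an $n$-dimensional homology class has Morse index $n$. A non-degenerate critical manifold of index $q<n$ can also carry such a class, but only if its dimension is at least $n-q$ [3]. We show that this balance between index and dimension persists for continuous functionals and arbitrary critical sets.

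For $n=1$, non-isolated critical points are covered by the mountain pass structure theory of Hofer [11], Pucci–Serrin [16] and Ghoussoub–Preiss [10], and by its non-smooth versions [2], [8, §2]. For general $n$, Fang [8, Theorems 3.10, 3.22, 3.25, 3.29] attached topological indices to the min-max critical set. He assumes that this set is isolated in its critical level, and obtains information on a single point when the critical points themselves are isolated. The pointwise results on critical groups in [4], [5] also assume isolated critical points. Kirwan–Penington [14] allow degenerate critical sets of smooth functions on closed manifolds, but assume finitely many components and attach their invariants to whole components. The Morse index estimates of [9], [15] allow degeneracy, but need a $C^2$ functional with Fredholm Hessian.

Theorems 1.5 and 1.6 below remove both isolation assumptions in each of Fang's four settings, and their indices are attached to single points. There are two other differences from [8, §3]. We impose the Palais–Smale condition on a neighborhood of the dual set, as in [8, Theorem 2.5]; Example 4.5 shows that this is needed. We also replace the index $\operatorname{sad}^*$ by a homotopy invariant co-index. Both equal the Morse index at non-degenerate points, but we claim no general inequality between them.

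Mayer–Vietoris induction on dimension, which we use in Section 2, is classical in the theory of negligible sets; see [1, Theorem 4.3]. Our homotopic index is modeled on local homotopy negligibility [18]. The homological one is modeled on the local cohomology stalks of [13], and we claim no novelty for the inequality in Corollary 1.7(1) in the case of a smooth function on a closed manifold and homology over a field. The use of dual sets for classification is due to Ghoussoub and Preiss [9], [10].

The rest of this section gives the definitions and results. Section 2 passes from points to compact sets, and Section 3 treats each type of family. Section 4 compares our indices with earlier ones and shows that the results are sharp.

Throughout, $X$ is a complete metric space, $\varphi:X\to\mathbb R$ is continuous, $B\subset X$ is compact and $n\ge1$. All maps are continuous. We write $N_\delta(\cdot)$ for open $\delta$-neighborhoods and $\dim$ for covering dimension, with $\dim\emptyset=-1$. Homology is singular, with coefficients in a fixed abelian group $\Lambda\neq0$.

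The *weak slope* $|d\varphi|(x)$ is the supremum of the $\kappa\ge0$ for which some map $\eta:N_\delta(x)\times[0,\delta]\to X$, $\delta>0$, satisfies $d(\eta(y,t),y)\le t$ and $\varphi(\eta(y,t))\le\varphi(y)-\kappa t$. It is lower semicontinuous [6].

DEFINITION 1.1. We consider three kinds of families $\mathcal F$ of *dimension $n$ with boundary $B$*.

- *Homotopic*: given compact sets $D_0\subset D\subset\mathbb R^n$ and a map $\sigma$ of $D_0$ onto $B$, take the sets $f(D)$, where $f:D\to X$ extends $\sigma$.
- *Cohomotopic*: given $\sigma^*:B\to S^{n-1}$, take the compact sets $A\supset B$ such that $\sigma^*$ has no extension $A\to S^{n-1}$.
- *Homological*: given $0\ne\alpha\in H_n(X,B)$, take the compact sets $A\supset B$ such that $\alpha$ lies in the image of $H_n(A,B)$.

Each family is *homotopy-stable*, that is, preserved by deformations of $X$ which start at the identity and fix $B$. A closed set is *dual* to $\mathcal F$ if it misses $B$ and meets every member of $\mathcal F$.

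We always assume that $c=\inf_{A\in\mathcal F}\max_A\varphi$ is finite, and we fix $A_k\in\mathcal F$ with $\max_{A_k}\varphi\to c$. Put
$$G=\{\varphi<c\},\qquad L_c=X\setminus G,\qquad K_c=\{\varphi=c,\ |d\varphi|=0\},$$
$$A_\infty=\{x;\ \liminf_k\operatorname{dist}(x,A_k)=0\},\qquad K=K_c\cap A_\infty .$$
The sets $K_c$ and $K$ are closed.

DEFINITION 1.2. A closed set $F$ *satisfies* (P) if it is dual to $\mathcal F$, if $\inf_F\varphi\ge c$, and if there is $\rho>0$ with the following property. Every sequence $(x_j)$ such that
$$\varphi(x_j)\to c,\quad |d\varphi|(x_j)\to0,\quad \operatorname{dist}(x_j,F)\le\rho,\quad \operatorname{dist}(x_j,A_{k_j})\to0$$
for some $k_j\to\infty$ has a convergent subsequence.

For instance, $F=L_c$ satisfies (P) if $\sup_B\varphi<c$ and $(PS)_c$ holds.

DEFINITION 1.3. Let $q\ge0$. An inclusion $(V,V')\subset(U,U')$ of pairs of open subsets of $X$ is *$q$-null*

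- *in the homotopic sense* if every map $(P,Q)\to(V,V')$ from a compact polyhedral pair with $\dim P\le q$ is homotopic in $U$, rel $Q$, to a map into $U'$;
- *in the cohomotopic sense*, for $q\ge1$, if every map $(P,Q)\to(V,V')$ from a compact metric pair is homotopic, as a map into $(U,U')$, to one which factors through a compact metric pair $(R,S)$ with $\dim(R\setminus S)<q$; for $q=0$ we require $V\subset U'$;
- *in the homological sense* if $H_q(V,V')\to H_q(U,U')$ is zero.

By convention, every inclusion is $(-1)$-null in each sense.

For open sets $V$ and $\Omega$, write $V_\Omega=(V,V\cap\Omega)$.

DEFINITION 1.4. Fix one of the three senses. A compact set $Y$ is *$q$-null relative to $\Omega$* if every open $U\supset Y$ contains an open $V\supset Y$ such that $V_\Omega\subset U_\Omega$ is $q$-null. A point $x\in K_c$ is *$q$-essential* if $\{x\}$ is not $q$-null relative to $G$. We denote the set of $q$-essential points by $\Sigma_q$.

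In the homotopic sense $\Sigma_q$ increases with $q$, and we define the *index* by $\Sigma_q=\{\operatorname{ind}\le q\}$. In the cohomotopic sense $\Sigma_q$ decreases from $\Sigma_0=K_c$, and we define the *co-index* by $\Sigma_q=\{\operatorname{coind}\ge q\}$. Both may be infinite. In the homological sense we write $C_q(x)\ne0$ for $x\in\Sigma_q$. This says that the inverse system $H_q(V,V\cap G)$, which plays the role of the critical group, is not pro-trivial.

THEOREM 1.5. *Let $\mathcal F$ be a homotopic, cohomotopic or homological family of dimension $n$, and let $F$ satisfy* (P). *In the homotopic case, assume that $X$ is an ANR or that $D$ is a polyhedron. Understand "null" and $\Sigma_q$ in the sense corresponding to $\mathcal F$. Then some $x\in K\cap F$ has one of the following properties:*

(a) *the inclusion $V_G\subset(X,X\setminus F)$ is not $n$-null for any open neighborhood $V$ of $x$; in particular, $x\in\Sigma_n$;*

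(b) *for some $q\in\{0,\dots,n-1\}$, every neighborhood of $x$ contains a compact subset of $K\cap\Sigma_q$ of dimension at least $n-q$.*

In the two-sided setting of [8, Theorem 3.25] we obtain a homological conclusion, although no homology class is given.

THEOREM 1.6. *Let $X$ be a Banach space, let $\mathcal F$ be a homotopic family of dimension $n$, and let $F$ satisfy* (P). *Suppose that $\mathcal F$ is contained in a cohomotopic family $\bar{\mathcal F}$ with the same dimension and boundary, and that $F$ is dual to $\bar{\mathcal F}$. Then the conclusion of Theorem 1.5 holds in the homological sense, with $\Lambda=\mathbb Z\oplus\bigoplus_{m\ge2}\mathbb Z/m$. Moreover, $C_q(y)\ne0$ implies $\operatorname{ind}(y)\le q\le\operatorname{coind}(y)$.*

A compact metric space of positive dimension contains a non-degenerate continuum. The next corollary is therefore immediate.

COROLLARY 1.7. *Under the hypotheses of Theorem 1.5, the following hold.*

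(1) *We have*
$$\max_{0\le q\le n}\big(q+\dim(K\cap\Sigma_q)\big)\ge n .$$
*In particular, in the homotopic case $K$ always contains a point of index at most $n$.*

(2) *If $K$ is totally disconnected, for instance countable, then some $x\in K\cap F$ satisfies $\operatorname{ind}(x)\le n$, $\operatorname{coind}(x)\ge n$ or $C_n(x)\ne0$, according to the type of $\mathcal F$.*

For $n=1$ we sharpen [8, Theorem 2.5], where the second alternative only says that $F$ meets the closure of the set of local minima.

COROLLARY 1.8. *Let $X$ be contractible and locally path connected. Let $\mathcal F$ be the family of paths joining two given points, and let $F$ satisfy* (P). *Then there is $x\in K\cap F$ such that either*

(a) *$V\cap G$ meets at least two path components of $X\setminus F$ for every neighborhood $V$ of $x$, so that $x$ is of mountain pass type; or*

(b) *every neighborhood of $x$ contains a non-degenerate continuum of local minima lying in $K$.*

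REMARK 1.9. Fang also allows dual sets $F_k$ with $\inf_{F_k}\varphi\to c$ and $\liminf_k\operatorname{dist}(F_k,B)>0$. Define $F_\infty$ like $A_\infty$. Then $F=F_\infty\cap L_c$ is itself dual: it misses $B$, and for $A\in\mathcal F$ any cluster point of points $a_k\in A\cap F_k$ lies in $A\cap F$. Our results thus cover this situation whenever the compactness condition in (P) holds near $F$.

**2. From critical points to compact critical sets.** In this section any one of the three senses is fixed. Our aim is the following.

PROPOSITION 2.1. *Let $Y\subset K_c$ be compact and $m\ge-1$. If $\dim(Y\cap\Sigma_j)<m-j$ for $0\le j\le m$, then $Y$ is $m$-null relative to $G$.*

We use these standard facts about separable metric spaces [7], [12].

(D1) Dimension is monotone, and $\dim(Y\times\mathbb R)\le\dim Y+1$. A countable union of closed sets of dimension $\le d$ has dimension $\le d$.

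(D2) For $d\ge0$, $\dim Y\le d$ if and only if $Y$ has a countable base whose members have boundaries of dimension $\le d-1$.

(D3) If $E\subset Y$ and $\dim E\le0$, every point of $Y$ has arbitrarily small open neighborhoods whose boundaries miss $E$.

(D4) If $S$ is closed in $R$, $d\geq 0$ and $\dim(R\setminus S)\le d$, every map from $S$ to the $d$-sphere extends over $R$.

(D5) Let $Z$ be compact with $\dim Z\le p$, where $p\ge1$, and let $Z_0\subset Z$ be closed. A map $\theta:Z_0\to S^{p-1}$ extends over $Z$ if and only if $\delta\theta^*\iota=0$ in $\check H^p(Z,Z_0;\mathbb Z)$ (Hopf). Here $\iota$ is the fundamental cohomology class of the sphere, or for $p=1$ the indicator function of one point of $S^0$. If $\dim Z=p$, there are $Z_0$ and $\theta$ for which no extension exists.

Three consequences of the definitions will be used without comment. A $q$-null inclusion stays $q$-null when the first pair is made smaller or the second larger. An inclusion $(V,V')\subset(U,U')$ with $V\subset U'$ is $q$-null for all $q$. Finally, whether $Y$ is $q$-null relative to $\Omega$ depends only on the trace of $\Omega$ on a neighborhood of $Y$.

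LEMMA 2.2. *Let $q\ge0$, and let $\Omega$ and $V_i\subset U_i$ $(i=1,2)$ be open. Suppose that both inclusions $(U_i)_\Omega\subset(W,W')$ are $q$-null, and that $(V_1\cap V_2)_\Omega\subset(U_1\cap U_2)_\Omega$ is $(q-1)$-null. Then $(V_1\cup V_2)_\Omega\subset(W,W')$ is $q$-null.*

PROOF. *Homological sense.* Let $z\in H_q((V_1\cup V_2)_\Omega)$. By naturality of the relative Mayer–Vietoris sequence, the image of $z$ in $H_q((U_1\cup U_2)_\Omega)$ has zero boundary in $H_{q-1}((U_1\cap U_2)_\Omega)$. It is therefore a sum of classes coming from $(U_1)_\Omega$ and $(U_2)_\Omega$. These vanish in $H_q(W,W')$.

*Homotopic sense.* Let $f:(P,Q)\to(V_1\cup V_2)_\Omega$ with $\dim P\le q$. Subdivide so that each closed simplex is mapped into $V_1$ or into $V_2$. Let $P_1$ be the union of the closed simplices mapped into $V_1$, and $P_2$ the union of the others. Every simplex of $P_0=P_1\cap P_2$ is a proper face of another simplex, so $\dim P_0\le q-1$.

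Deform $f|P_0$ into $\Omega$, inside $U_1\cap U_2$ and rel $Q\cap P_0$. Extend this homotopy to be stationary on $Q$, and then extend it over each $P_i$ inside $U_i$. The resulting map sends $(P_i,P_0\cup(Q\cap P_i))$ into $(U_i)_\Omega$. On $P_i$ it can thus be deformed in $W$ into $W'$, rel $P_0\cup(Q\cap P_i)$. The two deformations fit together.

*Cohomotopic sense.* For $q=0$ we have $U_1\cup U_2\subset W'$, so let $q\ge1$. Let $f:(P,Q)\to(V_1\cup V_2)_\Omega$ be a map from a compact metric pair. Each space constructed below is compact and metrizable. It has a distinguished closed subspace, obtained by applying the same construction to the distinguished subspaces of its pieces. All maps and homotopies respect these subspaces.

Choose $\lambda:P\to[0,1]$ equal to $0$ off $f^{-1}(V_2)$ and to $1$ off $f^{-1}(V_1)$. Put
$$P_1=\{\lambda\le2/3\},\qquad P_2=\{\lambda\ge1/3\},\qquad P_0=P_1\cap P_2,$$
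with distinguished subspaces $Q\cap P_i$. Then $f(P_i)\subset V_i$ for $i=1,2$. There is a homotopy $\Phi^0$ in $(U_1\cap U_2)_\Omega$ from $f|P_0$ to a composite $g_0h_0$ through a pair $(R_0,S_0)$ with $\dim(R_0\setminus S_0)<q-1$. (If $q=1$, then $f(P_0)\subset\Omega$, and we take $R_0=S_0=P_0$.)

For $i=1,2$, form
$$Z_i=P_i\cup(P_0\times[0,1])\cup R_0,\qquad (y,0)\sim y,\quad (y,1)\sim h_0(y).$$
The maps $f$, $\Phi^0$ and $g_0$ define $f_i:Z_i\to(U_i)_\Omega$. Hence there is a homotopy $\Phi^i$ in $(W,W')$ from $f_i$ to a composite $g_ih_i$ through a pair $(R_i,S_i)$ with $\dim(R_i\setminus S_i)<q$. Now form
$$Z=Z_1\cup(R_0\times[-1,1])\cup Z_2,\qquad R=R_1\cup(R_0\times[-1,1])\cup R_2 .$$
In $Z$ the ends of the cylinder are attached by the inclusions $R_0\subset Z_i$. In $R$ they are attached by the maps $h_i|R_0$. The maps $h_1$, $h_2$ and the identity of the cylinder define $h:Z\to R$. If $S$ is the distinguished subspace of $R$, then
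$$R\setminus S=(R_1\setminus S_1)\cup\big((R_0\setminus S_0)\times(-1,1)\big)\cup(R_2\setminus S_2).$$
These three sets are $\sigma$-compact, so $\dim(R\setminus S)<q$ by (D1).

Define $\Psi_t:Z\to(W,W')$ to be $\Phi^i(\cdot,t)$ on $Z_i$. On the middle cylinder put
$$\Psi_t(r,\tau)=\Phi^1(r,-t\tau)\quad(\tau\le0),\qquad \Psi_t(r,\tau)=\Phi^2(r,t\tau)\quad(\tau\ge0).$$
Both formulas give $g_0(r)$ at $\tau=0$. We have $\Psi_1=gh$, where $g:R\to W$ equals $g_i$ on $R_i$ and $\Psi_1$ on the cylinder.

Each $y\in P_0$ determines a path $\gamma_y:[1/3,2/3]\to Z$ from $y\in Z_1$ to $y\in Z_2$. In three equal times it runs through $\{y\}\times[0,1]$, through $\{h_0(y)\}\times[-1,1]$, and back through the second copy of $\{y\}\times[0,1]$. Define $s:P\to Z$ by $s(y)=\gamma_y(\lambda(y))$ on $P_0$ and by $s(y)=y\in Z_i$ on $P_i\setminus P_0$.

Then $\Psi_0s=f$ off $P_0$. On $P_0$ we have $\Psi_0s(y)=\Phi^0(y,\mu(y))$, where $\mu:P_0\to[0,1]$ is continuous and vanishes when $\lambda\in\{1/3,2/3\}$. Replacing $\mu$ by $t\mu$ shows that $f\simeq\Psi_0s$. Thus $f\simeq\Psi_1s=g\circ(hs)$, which factors through $(R,S)$. ∎

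LEMMA 2.3. *Fix $q\ge0$, $\Omega$ and $(W,W')$. Call a compact set good if it has an open neighborhood $U$ such that $U_\Omega\subset(W,W')$ is $q$-null. Let $O_1,\dots,O_l$ be relatively open subsets of a compact set $Y$, with boundaries $\partial O_i$ in $Y$. Suppose that the sets $\overline{O_i}$ and $Y\setminus\bigcup_i O_i$ are good, and that every compact subset of $\bigcup_i\partial O_i$ is $(q-1)$-null relative to $\Omega$. Then $Y$ is good.*

PROOF. Suppose first that $Y_1,Y_2$ are good, with neighborhoods $U_1,U_2$, and that $Y_1\cap Y_2$ is $(q-1)$-null. Choose an open $V_0\supset Y_1\cap Y_2$ such that $(V_0)_\Omega\subset(U_1\cap U_2)_\Omega$ is $(q-1)$-null. For small $\varepsilon$, the sets $V_i=N_\varepsilon(Y_i)$ satisfy $V_i\subset U_i$ and $V_1\cap V_2\subset V_0$. By Lemma 2.2, $Y_1\cup Y_2$ is good.

Now add the good sets $\overline{O_i}\setminus(O_1\cup\dots\cup O_{i-1})$ one at a time, and finally $Y\setminus\bigcup_iO_i$. Each meets the union of its predecessors inside $\bigcup_i\partial O_i$. ∎

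LEMMA 2.4. *Each $\Sigma_q$ is an $F_\sigma$ subset of $X$.*

PROOF. Let $\Sigma(\varepsilon)$ be the set of $x\in K_c$ having no open neighborhood $V\subset N_\varepsilon(x)$ for which $V_G\subset N_\varepsilon(x)_G$ is $q$-null. Then $\Sigma_q=\bigcup_{\varepsilon>0}\Sigma(\varepsilon)$. If $x$ does have such a neighborhood $V$, then $V$ misses $\Sigma(2\varepsilon)$, because $N_\varepsilon(x)\subset N_{2\varepsilon}(y)$ for $y\in V$. Hence $\overline{\Sigma(2\varepsilon)}\subset\Sigma(\varepsilon)$, and $\Sigma_q=\bigcup_j\overline{\Sigma(1/j)}$. ∎

The next lemma lowers the dimensions of all the sets $\Sigma_j$ at once.

LEMMA 2.5. *Let $N\subset K_c$ be $\sigma$-compact and $m\ge0$. Suppose that $\dim(N\cap\Sigma_j)<m-j$ for $0\le j<m$. Then there is $E\subset N$ with $\dim E\le0$ such that*
$$\dim\big((N\setminus E)\cap\Sigma_j\big)<m-1-j\qquad(0\le j<m).$$

PROOF. We first recall why a separable metric space $Z$ with $\dim Z\le d$, $d\ge0$, has an $F_\sigma$ subset $E$ with $\dim E\le0$ and $\dim(Z\setminus E)\le d-1$. For $d=0$ take $E=Z$. For $d\ge1$, take a base as in (D2), apply the induction hypothesis to each boundary, and let $E$ be the union of the resulting sets. Then $\dim E\le0$ by (D1). The traces of the base on $Z\setminus E$ have boundaries of dimension $\le d-2$, so (D2) applies.

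Apply this to $Z=N\cap\Sigma_j$ with $d=m-j-1$, obtaining sets $E_j$. They are $\sigma$-compact by Lemma 2.4. Hence $E=\bigcup_jE_j$ has dimension $\le0$ by (D1). ∎

PROOF OF PROPOSITION 2.1. We use induction on $m$, the case $m=-1$ being a convention. Take $E$ from Lemma 2.5 with $N=Y$. By the induction hypothesis, every compact subset of $Y\setminus E$ is $(m-1)$-null.

Let $U\supset Y$ be open. The hypothesis for $j=m$ says that $Y\cap\Sigma_m=\emptyset$. So each $y\in Y$ has an open neighborhood $V_y$ such that $(V_y)_G\subset U_G$ is $m$-null. By (D3) and compactness, $Y$ is covered by finitely many relatively open sets, each with closure in some $V_y$ and with boundary missing $E$. Lemma 2.3, with $\Omega=G$ and $(W,W')=U_G$, completes the proof. ∎

**3. Structure of the critical set.**

3.1. *Preliminary.* The variational input is the following case of [8, Theorem 1.5].

THEOREM 3.1. *Let $\mathcal F$ be homotopy-stable, and let $F'$ be dual to $\mathcal F$ with $\inf_{F'}\varphi\ge c$. Then there is a sequence $(x_k)$ such that $\varphi(x_k)\to c$, while $|d\varphi|(x_k)$, $\operatorname{dist}(x_k,F')$ and $\operatorname{dist}(x_k,A_k)$ tend to $0$.*

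All four cases rest on one proposition.

PROPOSITION 3.2. *Let $\mathcal F$ be homotopy-stable, let $F$ satisfy* (P), *and fix any one of the three senses. Suppose that no point of $K\cap F$ satisfies* (a) *or* (b) *of Theorem 1.5. Then there are open sets $\Omega\subset W$ and a set $A\in\mathcal F$ such that*
$$B\subset\Omega\subset X\setminus F,\qquad A\subset W,\qquad (W,\Omega)\subset(X,X\setminus F)\ \text{is $n$-null}.$$

PROOF. Choose $0<r<\min\{\rho,\operatorname{dist}(B,F)\}$ and put
$$T=\{\operatorname{dist}(\cdot,F)\le r\},\qquad \Omega=X\setminus(T\cap L_c),\qquad Y=K\cap T .$$
Then $B\subset\Omega\subset X\setminus F$ and $\Omega\cap T=G\cap T$. The set $Y$ is compact. Indeed, for $x_j\in Y$ we can choose $k_j\ge j$ with $\operatorname{dist}(x_j,A_{k_j})<1/j$ and apply (P).

By assumption, each $x\in K\cap F$ has an open neighborhood $V_x\subset T$ with two properties:

- the inclusion $(V_x)_\Omega=(V_x)_G\subset(X,X\setminus F)$ is $n$-null;
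- for $0\le j<n$, every compact subset of $V_x\cap K\cap\Sigma_j$ has dimension less than $n-j$.

The set $N=Y\cap\bigcup_xV_x$ is open in $Y$, hence $\sigma$-compact. By Lemma 2.4, $N\cap\Sigma_j$ is a countable union of compact sets, each lying in some $V_x$. So $\dim(N\cap\Sigma_j)<n-j$ for $j<n$. Take $E$ from Lemma 2.5 with $m=n$. By Proposition 2.1, every compact subset of $N\setminus E$ is $(n-1)$-null relative to $G$. Since it lies in the interior of $T$, it is also $(n-1)$-null relative to $\Omega$.

By (D3), we can cover $K\cap F$ by finitely many relatively open sets $O_i\subset Y$, each with closure in some $V_x$ and with boundary missing $E$. The rest of $Y$ has the neighborhood $X\setminus F$, and $(X\setminus F)_\Omega\subset(X,X\setminus F)$ is trivially $n$-null. Lemma 2.3 gives an open set $O\supset Y$ such that $O_\Omega\subset(X,X\setminus F)$ is $n$-null.

Put $W=O\cup\Omega$. Lemma 2.2, with $V_1=U_1=O$ and $V_2=U_2=\Omega$, shows that $(W,\Omega)\subset(X,X\setminus F)$ is $n$-null.

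Finally, the closed set $F'=X\setminus W=(T\cap L_c)\setminus O$ misses $B$, and $\varphi\ge c$ on it. If it were dual to $\mathcal F$, Theorem 3.1 and (P) would give a point of $K\cap F'$. But $K\cap F'\subset Y\setminus O=\emptyset$. Hence some $A\in\mathcal F$ lies in $W$. ∎

We now prove Theorem 1.5. In 3.2–3.4 we suppose that its conclusion fails, and take $\Omega$, $W$ and $A$ from Proposition 3.2.

3.2. *The homotopic case.* Write $A=f(D)$ with $f|D_0=\sigma$. If $D$ is a polyhedron, put $P=D$. Otherwise $X$ is an ANR, so $f$ extends to a neighborhood of $D$ in $\mathbb R^n$. We then choose a compact polyhedron $P\supset D$ in this neighborhood with $f(P)\subset W$.

Triangulate $P$ so finely that the union $Q$ of the closed simplices meeting $D_0$ is mapped into $\Omega$. Since $\dim P\le n$, the map $f$ is homotopic rel $Q$ to some $g:P\to X\setminus F$. Then $g(D)$ belongs to $\mathcal F$ and misses $F$, a contradiction. ∎

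3.3. *The cohomotopic case.* There is a homotopy $\Phi$ of maps $(A,B)\to(X,X\setminus F)$ from the inclusion to a composite $gh$ through a compact metric pair $(R,S)$ with $\dim(R\setminus S)\le n-1$. The compact set
$$C=g(S)\cup\Phi(B\times[0,1])$$
contains $B$ and misses $F$. So $C\notin\mathcal F$, and $\sigma^*$ extends to $\tau:C\to S^{n-1}$.

By (D4), $\tau\circ g|S$ extends to $\tau':R\to S^{n-1}$. The restriction of $\tau'h:A\to S^{n-1}$ to $B$ is homotopic to $\sigma^*$ through $\tau\circ\Phi$. By Borsuk's homotopy extension theorem [12], $\sigma^*$ extends over $A$. This contradicts $A\in\mathcal F$. ∎

3.4. *The homological case.* The map $H_n(A,B)\to H_n(X,X\setminus F)$ factors through $H_n(W,\Omega)$, so it is zero. Thus $\alpha$ vanishes in $H_n(X,X\setminus F)$. By the exact sequence of the triple [17], $\alpha$ comes from $H_n(X\setminus F,B)$. The union of $B$ and the support of a representing cycle is then a member of $\mathcal F$ which misses $F$. This contradiction completes the proof of Theorem 1.5. ∎

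3.5. *The two-sided case.* We need an approximation lemma.

LEMMA 3.3. *Let $\Omega\subset W$ be open subsets of a Banach space $X$. Let $f:(P,Q)\to(W,\Omega)$ be a map from a compact metric pair with $\dim(P\setminus Q)\le d$, where $d\ge0$. Then $f$ is homotopic in $W$, rel $Q$, to a map into $(C\cup\Pi,C)$. Here $C\subset\Omega$ is compact, $\Pi\subset W$ is a compact polyhedron of dimension $\le d$, and $\Pi_0=C\cap\Pi$ is a subpolyhedron.*

PROOF. The compact set $J=f^{-1}(W\setminus\Omega)$ misses $Q$. Choose $\chi:P\to[0,1]$ equal to $1$ near $J$ and with support $P_1\subset P\setminus Q$. The closure $P_2$ of $\{\chi<1\}$ is mapped into $\Omega$. Take $\varepsilon>0$ smaller than $\operatorname{dist}(f(P),X\setminus W)$ and $\operatorname{dist}(f(P_2),X\setminus\Omega)$.

Cover $P_1$ by finitely many non-empty relatively open sets on which $f$ oscillates by less than $\varepsilon$, with no point in more than $d+1$ of them. Pick a point $y_i$ in each, and a subordinate partition of unity $(\beta_i)$. The map $\tilde f=\sum_i\beta_if(y_i)$ is $\varepsilon$-close to $f|P_1$. Let $\Pi$ be the union of the convex hulls of the sets $\{f(y_i);\ \beta_i(y)>0\}$, $y\in P_1$. It is a compact polyhedron of dimension $\le d$, and $\tilde f(P_1)\subset\Pi\subset W$.

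Put $f'=f+\chi(\tilde f-f)$, which is linearly homotopic to $f$ in $W$, rel $Q$. The set $C_0=f'(P_2)$ lies in $\Omega$ and contains $f(Q)$, and $f'(P)\subset C_0\cup\Pi$. Triangulate $\Pi$ so finely that the union $\Pi_0$ of the closed simplices meeting $C_0$ lies in $\Omega$. Take $C=C_0\cup\Pi_0$. ∎

LEMMA 3.4. *If $X$ is a Banach space and $C_q(x)\ne0$ for some coefficient group, then $\operatorname{ind}(x)\le q\le\operatorname{coind}(x)$.*

PROOF. Every class in $H_q(V_G)$ is the image of a class under a map $f$ from a compact polyhedral pair of dimension $\le q$. So if $V_G\subset U_G$ is homotopically $q$-null, it is homologically $q$-null. This gives the first inequality.

The second is trivial for $q=0$. Let $q\ge1$, and let the inclusion be cohomotopically $q$-null. Then $f\simeq gh$, where $g:(R,S)\to U_G$ and $\dim(R\setminus S)\le q-1$. By Lemma 3.3, $g_*$ factors through $H_q(C\cup\Pi,C)$. This group is zero, since $C\cup\Pi$ is obtained from $C$ by attaching cells of dimension less than $q$. So the inclusion is again homologically $q$-null. ∎

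PROOF OF THEOREM 1.6. The last assertion is Lemma 3.4. Suppose that the first fails. Apply Proposition 3.2 to $\mathcal F$ in the homological sense, and write $A=f(D)$. Lemma 3.3, applied to $f:(D,D_0)\to(W,\Omega)$ with $d=n$, gives a member of $\mathcal F$ inside $C\cup\Pi$, where $B\subset C$. Since $\mathcal F\subset\bar{\mathcal F}$, we reach a contradiction by extending $\sigma^*$ over $C\cup\Pi$.

The group $\Gamma=H^n(\Pi,\Pi_0;\mathbb Z)$ is finitely generated. Choose $m\ge2$ annihilating its torsion. As $\dim\Pi\le n$, evaluation gives
$$H_n(\Pi,\Pi_0;\mathbb Z)\cong\operatorname{Hom}(\Gamma,\mathbb Z),\qquad H_n(\Pi,\Pi_0;\mathbb Z/m)\cong\operatorname{Hom}(\Gamma,\mathbb Z/m).$$
Let $z_1,\dots,z_l$ be a finite list containing generators of both groups. An element of $\Gamma$ which evaluates to zero on every $z_i$ is zero.

Both $\mathbb Z$ and $\mathbb Z/m$ are direct summands of $\Lambda$, and $(\Pi,\Pi_0)\subset(W,\Omega)$. Hence, with the respective coefficients, each $z_i$ vanishes in $H_n(X,X\setminus F)$ and each $\partial z_i$ vanishes in $H_{n-1}(X\setminus F)$. The list being finite, all the $\partial z_i$ vanish in a single compact set $C'$ with $C\subset C'\subset X\setminus F$.

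Since $F$ is dual to $\bar{\mathcal F}$, the map $\sigma^*$ extends to $\tau:C'\to S^{n-1}$. For $\theta=\tau|\Pi_0$ we get
$$\langle\delta\theta^*\iota,z_i\rangle=\pm\langle\iota,\tau_*\partial z_i\rangle=0\qquad(1\le i\le l).$$
Thus $\delta\theta^*\iota=0$, and $\theta$ extends over $\Pi$ by (D5). Together with $\tau|C$, this extends $\sigma^*$ over $C\cup\Pi$. ∎

3.6. *The mountain pass case.*

PROOF OF COROLLARY 1.8. Apply the homotopic case of Theorem 1.5 with $D=[0,1]$.

Suppose that $V$ is open and that $V\cap G$ lies in one path component of $X\setminus F$. Given $f:(P,Q)\to V_G$ with $\dim P\le1$, the restriction $f|Q$ extends to a map of $P$ into that component. Since $X$ is contractible, this extension is homotopic to $f$ rel $Q$. So $V_G\subset(X,X\setminus F)$ is $1$-null. Alternative (a) of the theorem therefore gives (a) of the corollary.

If $y\in K_c$ is not a local minimum, every path connected open neighborhood $V$ of $y$ meets $G$. Then $V_G\subset V_G$ is $0$-null. Hence $\Sigma_0$ consists of local minima, and alternative (b) of the theorem gives (b) of the corollary. ∎

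**4. Morse indices and sharpness.** We first relate our indices to those of [8]. There, $\operatorname{sad}(x)\le n$ means that $M\cap G$ fails to be $(n-1)$-connected for every sufficiently small neighborhood $M$ of $x$. Also, $n\in\operatorname{Ord}(x)$ means that $H_{n-1}(M\cap G)\ne0$ for every sufficiently small open neighborhood $M$ with $H_n(M)=0$.

PROPOSITION 4.1. *If $C_n(x)\ne0$, then $n\in\operatorname{Ord}(x)$. If $X$ is a Banach space and $\operatorname{ind}(x)\le n$, then $\operatorname{sad}(x)\le n$.*

PROOF. If $C_n(x)\ne0$, then $H_n(M,M\cap G)\ne0$ for all small open neighborhoods $M$. The exact sequence of the pair gives the first claim.

If $\operatorname{ind}(x)\le n$, there is an open ball $U$ about $x$ such that no inclusion $V_G\subset U_G$ with $x\in V$ is homotopically $n$-null. Suppose that $M\subset U$ is a neighborhood of $x$ with $M\cap G$ $(n-1)$-connected, and let $V$ be its interior. For $f:(P,Q)\to V_G$ with $\dim P\le n$, the restriction $f|Q$ extends to a map $P\to M\cap G$. This extension is linearly homotopic to $f$ in $U$, rel $Q$, a contradiction. ∎

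Under (P), Corollary 1.7(2) thus contains the pointwise assertions of [8, Theorems 3.10 and 3.29], with $\operatorname{sad}$ and $\operatorname{Ord}$ in place of their weak versions.

PROPOSITION 4.2. *Let $\varphi(y,z,w)=c+\psi(y)-|z|^2+|w|^2$, where $y\in\mathbb R^N$, $z\in\mathbb R^q$, $w$ lies in a Hilbert space, and $\psi\ge0$ is of class $C^1$. Let $x=(y_0,0,0)$ with $\psi(y_0)=0$. Then $\operatorname{ind}(x)=\operatorname{coind}(x)=q$, and $C_j(x)\ne0$ exactly when $j=q$.*

By the Morse and Morse–Bott lemmas, our indices therefore equal the Morse index, when it is finite, at non-degenerate critical points and along non-degenerate critical manifolds.

PROOF. The point $x$ has a base of neighborhoods $V$ which are products of three open balls, where the second has radius $r$ and $\psi<r^2/4$ on the first. Contract $w$ to $0$, move $z$ radially to $|z|=r/2$, and then contract $y$ to $y_0$. This deforms $V\cap G$ onto a $(q-1)$-sphere, which is empty if $q=0$. So the projection $V\cap G\to\mathbb R^q\setminus\{0\}$ is a homotopy equivalence. Since $V$ is convex, the assertion on $C_j$ follows. Lemma 3.4 then gives $\operatorname{ind}(x)\le q\le\operatorname{coind}(x)$.

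If $q\ge1$, then $V\cap G$ is $(q-2)$-connected. As in Proposition 4.1, $V_G\subset V_G$ is homotopically $(q-1)$-null, so $\operatorname{ind}(x)\ge q$.

Finally, let $f:(P,Q)\to V_G$ be a map from a compact metric pair. Deform $f|Q$ into the sphere, and extend the resulting map to a map of $P$ into the $q$-disc which the sphere bounds. As $V$ is convex, the deformation extends to a homotopy in $V$ from $f$ to this map, by Dugundji's extension theorem. Hence $V_G\subset V_G$ is cohomotopically $(q+1)$-null, and $\operatorname{coind}(x)\le q$. ∎

We write $D^p$ for the closed unit ball of $\mathbb R^p$. In the next two examples $p\ge1$, $q\ge0$ and $n=p+q$.

EXAMPLE 4.3. *For cohomotopic families, every compact metric space $Z$ of dimension $n-q$ occurs as the critical set in* (b).

Embed $Z$ in some $\mathbb R^N$. Let $\psi\ge0$ be smooth, vanish exactly on $Z$, and equal $|y|^2$ for large $|y|$. Then $\varphi(y,z)=\psi(y)-|z|^2$ satisfies the Palais–Smale condition on $\mathbb R^N\times\mathbb R^q$. By (D5), there are a closed $Z_0\subset Z$ and $\theta:Z_0\to S^{p-1}$ with $\delta\theta^*\iota\ne0$. Extend $\theta$ to a map $\mathbb R^N\to\mathbb R^p$, let $\Theta(y,z)=(\theta(y),z)$, and put
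$$A_k=Z\times D^q,\qquad B=(Z_0\times D^q)\cup(Z\times\partial D^q),$$
$$\sigma^*=\Theta/|\Theta|\ \text{ on } B,\qquad F=\Theta^{-1}(0).$$
Up to sign, the class $\delta(\sigma^*)^*\iota\in\check H^n(A_k,B;\mathbb Z)$ is the $q$-fold suspension of $\delta\theta^*\iota$. It is non-zero, so $A_k\in\mathcal F$. The set $F$ is dual because $\Theta/|\Theta|$ extends $\sigma^*$ over $X\setminus F$.

Since $\varphi\le0$ on $A_k$ and $\varphi\ge0$ on $F$, we have $c=0$ and $K=Z\times\{0\}$. By Proposition 4.2, every point of $K$ has co-index $q$. So (a) fails, and (b) holds only for this $q$, with dimension exactly $n-q$.

EXAMPLE 4.4. *The bound is also attained for homotopic and homological families, and the point $x$ in* (b) *need not belong to $\Sigma_q$.*

On $\mathbb R^p\times\mathbb R^q$ let $\varphi=-\operatorname{dist}(\cdot,D^p\times\{0\})^2$. Let $A_k$ be the closed ball of radius $2$ and $B$ its boundary. Take the homotopic family given by $(D,D_0)=(A_k,B)$ and $\sigma=\mathrm{id}$, or the homological family given by a non-zero class in $H_n(\mathbb R^n,B)$. Every member contains the ball, so $c=0$ and $K=D^p\times\{0\}$.

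Proposition 4.2 applies locally at the interior points of this disc. Near a point $x$ of its rim, the pair $(\mathbb R^n,K)$ is homeomorphic to $\mathbb R^n$ with a closed $p$-dimensional half-space, whose complement is star-shaped. So $x$ has arbitrarily small open neighborhoods $V$ with $V$ and $V\cap G$ contractible, and $x$ lies in no $\Sigma_j$. Yet $F=\{x\}$ satisfies (P). Here $\Sigma_j=\emptyset$ for $j<q$, and $\dim\Sigma_q=n-q$.

EXAMPLE 4.5. *In* (P), *the condition $\operatorname{dist}(x_j,F)\le\rho$ cannot be replaced by $\operatorname{dist}(x_j,F)\to0$.*

Join the endpoint $0$ of $[-1,0]$ to a new point $v$ by arcs $I_k\cong[0,1]$, $k\ge1$, with disjoint interiors. The path metric makes this space complete. Let $\varphi(t)=t$ on $[-1,0]$ and $\varphi(t)=\min\{t,1-t\}/k$ on $I_k$.

For the family of paths from $-1$ to $v$ we have $c=0$. The set $F=\{0\}$ is dual and compact, so the weakened condition holds. The point $0$ is isolated in $\{\varphi=0\}$, so (b) fails. For small balls $V$ about $0$, both $V$ and $V\cap G$ are contractible, so (a) fails too.
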